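# ROBUST k-NEAREST NEIGHBOUR ESTIMATION WITH INDEPENDENT IRRELEVANT FUNCTIONAL VARIABLES: NEARLY ROOT-n RATES FOR ANALYTIC LINKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a robust k-nearest neighbour (k-NN) estimator can remove irrelevant variables when it sees only the distances to the query point. The covariate has a finite-dimensional relevant part, with a locally analytic positive density, and an independent irrelevant part in any semi-metric space. Their squared distances add. For analytic links, we construct signed weights which give the rate $n^{-1/2+o(1)}$ and asymptotic normality, whatever the law of the irrelevant part. Nonnegative weights cannot do this, and analyticity cannot be weakened. For Gaussian curves with eigenvalues of order $j^{-b}$, we find the best rate obtainable from the distances, up to constants in the exponents. A polynomial rate is possible on the Gevrey class of order $\alpha$ exactly when $\alpha\le (b+1)/2$.

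*AMS Subject Classification:* 62G08, 62G20, 62G35, 62R10.

*Keywords and phrases:* Irrelevant variables; functional data; k-nearest neighbour; robust estimation; minimax rate.

## 1. Introduction

This paper studies whether nearest neighbour regression can be freed from irrelevant variables without any change of the semi-metric. The question comes from Attouch & Benchikh [1], who studied the asymptotic distribution of a robust k-NN estimator with a functional covariate. Their introduction suggests that the method may remove irrelevant variables automatically, but no result of this kind is given there.

The suggestion is surprising. Their estimator sees a curve $X_i$ only through the number $d(x,X_i)$, so it cannot select or rescale any coordinate. Suppose that $X$ is a Brownian path and that the response depends on one principal component. All the other components still enter the $L^2$ distance, and even the nearest curve lies at a distance of order $(\log n)^{-1/2}$.

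For the kernel and k-NN methods with functional data we refer to Ferraty & Vieu [7] and Burba et al. [2], and for lower bounds under finite smoothness to Mas [14]. Jirak et al. [9] obtained polynomial rates for very smooth regression operators. They need no finite-dimensional structure, but they fit local polynomials in the coordinates of the curves, and their Gaussian example has exponentially decaying eigenvalues.

Hall et al. [8] and, for the k-NN method, Li & Gong [12] showed that cross-validation removes independent irrelevant regressors. There the regressors are finite in number, and each is observed and has its own smoothing parameter. With a fixed metric, the k-NN method adapts to the local dimension of the covariate (Kpotufe [10]), which includes the irrelevant directions.

The closest methods to ours are the signed weights of Samworth [16] and the extrapolations of Demirkaya et al. [5] and Okuno & Shimodaira [15]. They cancel a fixed number of bias terms, and their rates deteriorate with the total dimension. Lower bounds for estimators based on distances were studied, in a planar boundary problem, by Cattaneo et al. [4].

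We answer the question for finitely many relevant variables, with an analytic density, and an independent irrelevant part. For the estimator of [1] the answer is negative: on Gaussian curves with polynomially decaying eigenvalues, its error can be logarithmic even for an analytic link. With suitable signed weights it is positive. For analytic links the rate is then $n^{-1/2+o(1)}$, with no condition on the decay of the small ball probabilities and no knowledge of the relevant variables or of their number. For the same Gaussian curves we also find the best rates for less smooth links.

Several ingredients are borrowed. Expanding a Gaussian kernel in its variance gives the higher order kernels of Wand & Schucany [20]. Dividing transforms to cancel an independent error is the principle of deconvolution (Fan & Truong [6]). Polynomials of degree about $\log n$ are used in functional estimation (Cai & Low [3]). Lemma 4 is a form of Cartan's minimum modulus estimate (see [11]).

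Section 2 defines the estimator, and Section 3 contains the hypotheses and the results. Section 4 treats confidence intervals and Brownian curves, and Section 5 discusses the limits of the results. The proofs are in the appendix.

## 2. Models and estimators

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$ in $\mathcal F\times\mathbb R$. We suppose that $\mathcal F=\mathbb R^q\times\mathcal F'$, where $q\ge1$ and $(\mathcal F',d')$ is a semi-metric space. We write $X=(Z,X')$, fix $x=(z,x')$, and set

$$d^2(x,X)=|Z-z|^2+d'(x',X')^2,\qquad \phi(r)=\mathbb P(d(x,X)\le r).$$

The part $X'$ will be irrelevant. Given a score $\psi$ and a version of the conditional law of $Y$, put

$$\Psi(y,t)=\mathbb E[\psi(Y,t)\mid Z=y].$$

The parameter $\theta_x$ is the zero of $\Psi(z,\cdot)$. An estimator is called *distance-based* if it is a measurable function of $(d(x,X_i),Y_i)_{i\le n}$. Let $H_{n,k}$ be the $k$-th smallest of the distances $d(x,X_i)$.

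Put $p=\lceil\log n\rceil$, and take $H=H_{n,k}$ unless otherwise stated. For complex $\zeta$ with $|\zeta|<1$, define

$$K_i(\zeta)=\exp\Big\{-\frac{4p}{1-\zeta}\,\frac{d^2(x,X_i)}{H^2}\Big\}\mathbf 1_{\{d(x,X_i)\le H\}},$$

$$\widehat L(\zeta)=\frac1n\sum_{i=1}^nK_i(\zeta),\qquad \widehat N_t(\zeta)=\frac1n\sum_{i=1}^nK_i(\zeta)\psi(Y_i,t).$$

For real $\zeta$, the ratio $\widehat N_t/\widehat L$ is the k-NN score of [1] with a truncated Gaussian kernel, whose variance is proportional to $1-\zeta$. We extrapolate it to $\zeta=1$.

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ which equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $S(\zeta)=\sum_{j=0}^{2p}\chi(j/p)\zeta^{-j}$, and let $\langle\cdot\rangle_\rho$ denote the mean over the circle $|\zeta|=\rho$. If $G=\sum a_j\zeta^j$ is holomorphic near the closed disc of radius $\rho$, then

$$\langle SG\rangle_\rho=\sum_{j\ge0}\chi(j/p)a_j=:\mathcal SG,\tag{1}$$

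which is a smoothed Taylor sum for $G(1)$.

Since $\widehat L$ may have complex zeros, we average over several circles and favour those on which it is not small. For $\rho\in\{1/p,2/p,\dots,1-1/p\}$ put

$$\widehat M_\rho=\rho^{2p}\min_{|\zeta|=\rho}|\widehat L(\zeta)|,\qquad \widehat{\mathcal J}(G)=\frac{\sum_\rho\widehat M_\rho^2\,\langle SG/\widehat L\rangle_\rho}{\sum_\rho\widehat M_\rho^2},\tag{2}$$

where terms with $\widehat M_\rho=0$ are omitted. The estimator $\widetilde\theta_x$ is any measurably chosen zero of

$$\widetilde\Psi(t)=\widehat{\mathcal J}(\widehat N_t)=\sum_{i=1}^nw_i\,\psi(Y_i,t),\qquad w_i=n^{-1}\widehat{\mathcal J}(K_i).\tag{3}$$

We set $\widetilde\theta_x=0$ if (3) is undefined or has no zero. The weights are real, by symmetry under conjugation, and they sum to one. They depend only on the distances and vanish beyond the radius $H$.

## 3. Hypotheses and results

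Fix a cube $Q=z+[-a,a]^q$. We measure the smoothness of the link by its error of polynomial approximation,

$$\mathcal E(\nu)=\sup_{t\in\mathbb R}\ \inf_{\deg P\le\nu}\ \sup_{y\in Q}|\Psi(y,t)-P(y)|,\qquad\nu\ge0 .$$

The hypotheses are the following.

**(H1)** $X'$ is independent of $(Z,Y)$, and $\phi(r)>0$ for all $r>0$.

**(H2)** Near $z$, the variable $Z$ has a real-analytic density $f$, and $f(z)>0$.

**(H3)** $|\psi|\le1$, and $\psi$ is nonincreasing in $t$, with bounded first and second derivatives in $t$. The function $\Psi(z,\cdot)$ has a zero $\theta_x$, and $\Gamma=\partial_t\Psi(z,\theta_x)\ne0$.

**(H4)** $\mathcal E(\nu)\le Ae^{-\nu/A}$ for some $A>0$ and all $\nu$.

**(H5)** $\operatorname{Var}(\psi(Y,\theta_x)\mid Z=y)$ is bounded away from zero on $Q$.

**(H6)** The radius is chosen in one of two ways:

- (a) $H=H_{n,k}$ with $k=\lceil n\phi(r_n)\rceil$, where $r_n\to0$ and $\log\phi(\epsilon r_n)=o(\log n)$ for every $\epsilon>0$;
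- (b) $H=H_{n,k}^{1/2}$ with $k=\lceil n/\log n\rceil$.

**(H7)** $X$ is a centred Gaussian element of a Hilbert space and $d$ is the norm distance. The covariance eigenvalues $v_1\ge v_2\ge\dots>0$ satisfy $v_j\asymp j^{-b}$ with $b>1$. The vector $Z$ consists of $q$ of the principal component scores. The coordinates of $x$ satisfy $\sum_{j\le m}x_j^2/v_j=O(m)$.

A *modulus* is a continuous nonincreasing function $\mu:[0,\infty)\to(0,1]$ which tends to $0$ and satisfies $\mu(\nu)\ge e^{-B(\nu+1)}$ for some $B>0$. For a fixed law of $X$, let $\mathcal P(\mu)$ be the set of models satisfying (H1)–(H3) with $\mathcal E\le\mu$ and $|\Gamma|\ge\Gamma_0$, where $\Gamma_0>0$ is fixed.

In the lower bounds we assume that the problem is not degenerate: there are a law $P_0$ on $\mathbb R$ and a point $\theta_0$ such that

$$\int\psi(\cdot,\theta_0)\,dP_0=0,\qquad s_0:=\int\psi^2(\cdot,\theta_0)\,dP_0>0,\qquad\Big|\int\partial_t\psi(\cdot,\theta_0)\,dP_0\Big|>\Gamma_0.\tag{4}$$

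**Comments on the hypotheses**

1. (H1) is the notion of irrelevance used in [8]. No factorization or regular variation of $\phi$ is required.
2. If the derivatives of order $j$ of $\Psi(\cdot,t)$ are bounded by $C^{j+1}j!^{\alpha}$ near $Q$, uniformly in $t$, then $\mathcal E(\nu)\le A\exp(-\nu^{1/\alpha}/A)$. This is Gevrey smoothness of order $\alpha$, and (H4) is the analytic case $\alpha=1$. Hölder smoothness of order $\beta$ gives $\mathcal E(\nu)\le A\nu^{-\beta}$. These facts follow from the theorems of Jackson and Bernstein [17].
3. Up to a factor, the score preferred in [1] is $\psi_0(Y-t)$ with $\psi_0(u)=u/\sqrt{2+u^2}$, which is bounded and holomorphic in a strip. Let $Y=m(Z)+\varepsilon$, with $m$ analytic near $Q$ and $\varepsilon$ independent of $X$, symmetric and nondegenerate. Then (H3)–(H5) hold and $\theta_x=m(z)$, with no moment condition. For this score a normal law satisfies (4) if $\Gamma_0$ is small.
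4. (H6)(a) holds whenever $k/n\to0$ slowly enough. The choice (b) involves no unknown quantity.
5. The condition on $x$ in (H7) holds for almost every curve, by the law of large numbers.

The first result holds for every irrelevant part.

**Theorem 1.** *Assume (H1)–(H4) and (H6).*

*(i) For every $\epsilon>0$, $\ \widetilde\theta_x-\theta_x=O_P(n^{-1/2+\epsilon})$. For a fixed law of $X$, this is uniform over the models with a given $A$ and $|\Gamma|\ge\Gamma_0$.*

*(ii) Let $m_n\le n^{1-\epsilon_0}$ with $\epsilon_0>0$. If $m_n$ responses are replaced by arbitrary values after the sample has been seen, the error is $O_P\big(n^{\epsilon}(n^{-1/2}+m_n/n)\big)$ for every $\epsilon>0$.*

*(iii) For the unaltered sample, put*

$$\widehat\xi_i=\widehat{\mathcal J}\Big(K_i\big\{\psi(Y_i,\widetilde\theta_x)-\widehat N_{\widetilde\theta_x}/\widehat L\big\}\Big),\qquad\widehat\sigma^2=\frac{n^{-1}\sum_i\widehat\xi_i^{\,2}}{\widetilde\Psi'(\widetilde\theta_x)^2}.$$

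*If (H5) also holds, then $\widehat\sigma=O_P(n^\epsilon)$ for every $\epsilon>0$, and*

$$\frac{\sqrt n}{\widehat\sigma}\big(\widetilde\theta_x-\theta_x\big)\xrightarrow{\ \mathcal D\ }\mathcal N(0,1).$$

For Gaussian curves we can treat every modulus. For $\gamma>0$ and large $n$, the equation

$$\mu\big(\gamma\,\ell^{(b+1)/2}\big)=n^{-1/2}e^{\ell}\tag{5}$$

has a unique solution $\ell>0$. Let $\varepsilon_n(\gamma)$ be the common value of its two sides.

**Theorem 2.** *Assume (H7) and (4), and let $\mu$ be a modulus. There are positive constants $\gamma_-,\gamma_+,c$ with the following properties.*

*(i) For a suitable deterministic sequence $k=k_n$, we have $\widetilde\theta_x-\theta_x=O_P(\varepsilon_n(\gamma_-))$ uniformly over $\mathcal P(\mu)$.*

*(ii) For large $n$, every distance-based estimator $T_n$ satisfies*

$$\sup_{\mathcal P(\mu)}\mathbb P\big(|T_n-\theta_x|\ge c\,\varepsilon_n(\gamma_+)\big)\ge\tfrac1{11}.$$

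*This holds even if $T_n$ uses the law of $X$ and the indices of the relevant scores.*

**Corollary 1.** *In Theorem 2, if $\mu(\nu)=\min\{1,A\nu^{-\beta}\}$, both bounds have the order $(\log n)^{-\beta(b+1)/2}$. If $\mu(\nu)=\min\{1,A\exp(-\nu^{1/\alpha}/A)\}$ with $\alpha\ge1$, put $\kappa=2\alpha/(b+1)$. Then both bounds can be written, with different constants $c>0$, as*

$$\begin{cases}n^{-1/2}\exp\{c(\log n)^{\kappa}\}&\text{if }\kappa<1,\\ n^{-c}\ \text{ with }c<1/2&\text{if }\kappa=1,\\ \exp\{-c(\log n)^{1/\kappa}\}&\text{if }\kappa>1.\end{cases}$$

*In the Hölder case and when $\kappa>1$, one may take $k=\lceil n^{1-\epsilon}\rceil$ with a small $\epsilon>0$ which does not depend on the smoothness.*

The last result shows that Theorem 1 needs both the signed weights and analyticity.

**Theorem 3.** *Let $\psi$ be as in (H3), and assume (4).*

*(i) Under (H7), there is a model satisfying (H1)–(H5) with the following property. Let $w_i\ge0$ be any weights which depend only on the distances and sum to one. If $\widehat\theta_x$ is a zero of $\sum w_i\psi(Y_i,\cdot)$, then for some $c>0$,*

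$$\liminf_n\mathbb P\big(|\widehat\theta_x-\theta_x|\ge c(\log n)^{-(b+1)}\big)>0.$$

*This covers the estimator of [1], for every kernel and every sequence $k_n$.*

*(ii) Let $\mu$ be a modulus which is not bounded by any function $Ae^{-\nu/A}$. Then there is a Gaussian element $X$ of a Hilbert space, with $Z$ its first score, such that for every $x$ and every $\epsilon>0$,*

$$\limsup_n\ \inf_{T_n}\ \sup_{\mathcal P(\mu)}\mathbb P\big(|T_n-\theta_x|\ge n^{-\epsilon}\big)\ge\tfrac1{11}.$$

*The infimum is over all distance-based estimators.*

## 4. Applications

### 4.1. Conditional confidence interval

Let $u$ be the standard normal quantile of order $1-\delta/2$. Under (H1)–(H6), the interval

$$\widetilde\theta_x\pm u\,\widehat\sigma/\sqrt n$$

has asymptotic coverage $1-\delta$, and its length is $O_P(n^{-1/2+\epsilon})$ for every $\epsilon>0$. No bias term has to be estimated. With the choice (H6)(b), it is computed from the distances and the responses alone.

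### 4.2. Brownian curves

Brownian motion in $L^2[0,1]$ has $b=2$. Suppose that the response depends on finitely many principal components. By Theorem 3, nonnegative weights cannot guarantee an error below the order $(\log n)^{-3}$, even for an analytic link. Table 1 gives the best rates obtainable from the same distances.

| Smoothness of the link | Best distance-based rate |
|---|---|
| Analytic | $n^{-1/2}\exp\{c(\log n)^{2/3}\}$ |
| Gevrey, $1<\alpha<3/2$ | $n^{-1/2}\exp\{c(\log n)^{2\alpha/3}\}$ |
| Gevrey, $\alpha=3/2$ | $n^{-c}$ with $0<c<1/2$ |
| Gevrey, $\alpha>3/2$ | $\exp\{-c(\log n)^{3/(2\alpha)}\}$ |
| Hölder of order $\beta$ | $(\log n)^{-3\beta/2}$ |

*Table 1. Rates for Brownian curves. The constants $c$ in the upper and lower bounds may differ.*

Fractional Brownian motion with Hurst index $h$ has $b=2h+1$ (see [13]). Its critical Gevrey order is therefore $1+h$.

## 5. Conclusion and perspectives

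With a Gaussian kernel, the irrelevant part cancels from the bias and only inflates the variance. The Laplace transform of a nonnegative variable whose support contains zero decays more slowly than any exponential. Analyticity makes the extrapolated bias exponentially small. This comparison explains why analyticity is the exact condition when the irrelevant part is arbitrary.

The results are asymptotic, and the $o(1)$ in the exponent depends on the law of $X'$ and may decrease slowly. We make no claim about moderate samples. The lower bounds concern distance-based estimators only, and do not apply to methods which use the coordinates of the curves. We have not treated dependence between $Z$ and $X'$, nor found the exact exponent at the critical Gevrey order.

## 6. Appendix

Throughout, $n$ is large. The constants $c,C$ may change from line to line and do not depend on $n$ or on the radius. We write $D=d^2(x,X)=|Z-z|^2+V$, and we translate $Z$ so that $z=0$. Put $\mathbb D=\{|\zeta|\le1-1/p\}$ and $\|G\|=\sup_{\mathbb D}|G|$.

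For $r>0$ let

$$\lambda=\frac{4p}{r^2(1-\zeta)},\qquad L_r(\zeta)=\mathbb Ee^{-\lambda D}.$$

On $\mathbb D$ we have

$$\operatorname{Re}\lambda\ge\frac{2p}{r^2},\qquad\frac{|\lambda|}{\operatorname{Re}\lambda}=\frac{|1-\zeta|}{\operatorname{Re}(1-\zeta)}\le2p.\tag{6}$$

It follows that

$$\|e^{-\lambda u}\|\le n^{-2}\quad(u\ge r^2),\qquad\|r\partial_re^{-\lambda u}\|\le4p\quad(u\ge0).\tag{7}$$

For a bounded measurable $g$, put

$$A_g(\zeta)=(\lambda/\pi)^{q/2}\,\mathbb E\big[e^{-\lambda|Z|^2}g(Z)\big],\qquad F_g=A_g/A_1.$$

Write $F_{r,t}$ for $F_g$ when $g=\Psi(\cdot,t)$. By (H1), wherever $A_1\neq0$,

$$\mathbb E\big[e^{-\lambda D}\psi(Y,t)\big]=F_{r,t}\,L_r.\tag{8}$$

The function $F_{r,t}$ does not depend on the law of $X'$.

### 6.1. The bias

**Lemma 1.** *Under (H2) there are $r_0,c_0>0$ such that the following holds for all $r\le r_0$ and $|g|\le1$. The function $F_g$ is holomorphic near $\mathbb D$, we have $\|F_g\|+\|r\partial_rF_g\|\le p^C$, and*

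$$|\mathcal SF_g-g(0)|\le C\inf_{\deg P\le c_0p/r}\ \sup_Q|g-P|+Cn^{-2}.$$

*Proof.* Choose $a_0\le a$ such that $f$ is the density of $Z$ on the real ball $U=\{|y|\le a_0\}$ and extends holomorphically to the complex ball of the same radius, with $|f|\le C_f$. Choose $R\ge e^3$ with $C_f/(R-1)\le f(0)/2$. Put $r_0=a_0/R$ and $c_0=a/(R\sqrt q)$.

*Step 1: general bounds.* The quantity $u^{q/2}\mathbb Ee^{-u|Z|^2}$ is bounded for $u>0$. Using (6), and $se^{-s}\le2e^{-s/2}$ for the derivative, we get

$$|A_g|\le C\sup|g|\,(|\lambda|/\operatorname{Re}\lambda)^{q/2},\qquad\|r\partial_rA_g\|\le Cp^{q/2+1}.\tag{9}$$

Moreover,

$$|A_{g\mathbf 1_{U^c}}|\le|\lambda|^{q/2}e^{-a_0^2\operatorname{Re}\lambda}\le Cp^{q/2}e^{-pa_0^2/r^2}\le Cp^{q/2}n^{-3}.\tag{10}$$

For $G$ holomorphic near $\mathbb D$,

$$\mathcal SG=\frac1{2\pi}\int_{-\pi}^\pi G(e^{-2/p+i\vartheta})\sum_{j\in\mathbb Z}\chi(j/p)e^{2j/p}e^{-ij\vartheta}\,d\vartheta.$$

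The function $\chi(u)e^{2u}$ is smooth and compactly supported. By Poisson summation, the inner sum is at most $Cp(1+p|\vartheta|)^{-q/2-2}$ in modulus. The circle of integration lies in $\mathbb D$, and on it $|\lambda|/\operatorname{Re}\lambda\le1+p|\vartheta|$. Hence

$$|\mathcal SG|\le C\,\big\|(\operatorname{Re}\lambda/|\lambda|)^{q/2}G\big\|\le C\|G\|.\tag{11}$$

*Step 2: polynomials.* Let $P$ have degree $\nu\le c_0p/r$, with $|P|\le1$ on $Q$. Bernstein's growth inequality, applied in each variable, gives for $u\in\mathbb C^q$

$$|P(u)|\le\prod_l\Big(|u_l|/a+\sqrt{1+|u_l|^2/a^2}\Big)^\nu\le e^{\nu\sqrt q|u|/a}.$$

Put $s=Rr\le a_0$ and $E=e^{\nu\sqrt qs/a}\le e^p$. Let $G_j$ be the homogeneous part of degree $j$ of $Pf$. By Cauchy's inequality, $|G_j(y)|\le C_fE(|y|/s)^j$. Treating $|y|\le s/2$ and $|y|>s/2$ separately, we obtain for all real $y$

$$\Big|Pf\mathbf 1_U(y)-\sum_{j<2p}G_j(y)\Big|\le3C_fE\,(2|y|/s)^{2p}.\tag{12}$$

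Integrate against $(\lambda/\pi)^{q/2}e^{-\lambda|y|^2}$. The odd terms vanish, and the even terms give

$$\Pi_P(\zeta)=\sum_{j<p}\lambda^{-j}\,\pi^{-q/2}\int G_{2j}(y)e^{-|y|^2}dy.$$

This is a polynomial in $\zeta$, and $\Pi_P(1)=P(0)f(0)$. For $j\le p$ we have $\pi^{-q/2}\int|y|^{2j}e^{-|y|^2}dy\le(2p)^j$. Thus (6) and (12) yield

$$\|A_{P\mathbf 1_U}-\Pi_P\|\le Cp^{q/2}e^p(2/R)^{2p}\le Cp^{q/2}n^{-3}.\tag{13}$$

On the disc $|\zeta|\le R$, the $j$-th term of $\Pi_P$ is at most

$$C_fE\,\{|1-\zeta|/(2R^2)\}^j\le C_fER^{-j}$$

in modulus. So $|\Pi_P|\le2C_fe^p$ on this disc. For $P=1$ we have $E=1$, and so $|\Pi_1-f(0)|\le f(0)/2$ there.

By (10) and (13), $|A_1|\ge f(0)/4$ on $\mathbb D$. With (9), this proves the first two assertions. It also gives

$$\|F_{P\mathbf 1_U}-\Pi_P/\Pi_1\|\le Cp^qn^{-3}.$$

The $j$-th Taylor coefficient of $\Pi_P/\Pi_1$ is at most $Ce^pR^{-j}$ in modulus, and the coefficients sum to $P(0)$. Since $\chi(j/p)=1$ for $j\le p$, we get from (11)

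$$|\mathcal SF_{P\mathbf 1_U}-P(0)|\le Ce^pR^{-p}+Cp^qn^{-3}\le Cn^{-2}.$$

*Step 3: conclusion.* Let $P$ be a best approximation of $g$ on $Q$, so that $|P|\le2$ there. Write

$$g=P\mathbf 1_U+(g-P)\mathbf 1_U+g\mathbf 1_{U^c}.$$

Step 2 applies to the first term. By (9) and the first inequality in (11), the second contributes at most $C\sup_Q|g-P|$. The third is controlled by (10). Finally, $|P(0)-g(0)|\le\sup_Q|g-P|$. ∎

### 6.2. The stochastic error

**Lemma 2.** *Assume (H1) and (H2), and decrease $r_0$ if necessary. If $r=r_n\le r_0$ and $k=\lceil n\phi(r)\rceil\to\infty$, then $\log(H_{n,k}/r)=O_P(k^{-1/2})$.*

*Proof.* Let $\phi_0(u)=\mathbb P(|Z|\le u)$. Near the origin $f$ lies between $f(0)/2$ and $2f(0)$. Hence $\phi_0((1+\delta)u)\ge(1+\delta/4)\phi_0(u)$ for $u\le r_0$ and $0<\delta\le1$.

Now $\phi(u)=\mathbb E\phi_0\big(\sqrt{(u^2-V)_+}\big)$, and $((1+\delta)^2u^2-V)_+\ge(1+\delta)^2(u^2-V)_+$. So $\phi$ satisfies the same inequality. It is also continuous on $[0,r_0]$, with $\phi(0)=0$.

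Apply Chebyshev's inequality to the numbers of observations within the radii $(1+\delta)r$ and $r/(1+\delta)$. For $k^{-1/2}\le\delta\le1$, the probability that $H_{n,k}$ is not between these radii is at most $C/(k\delta^2)$. ∎

Define $M_\rho$ and $\mathcal J$ by (2), with $L_r$ in place of $\widehat L$. Put $M=\max_\rho M_\rho$ and $\widehat M=\max_\rho\widehat M_\rho$. Since $|S|\le3p\rho^{-2p}$ on the circle of radius $\rho$,

$$|\widehat{\mathcal J}(G)|\le\frac{3p^2\|G\|}{\widehat M},\qquad|\widehat{\mathcal J}(G/\widehat L)|\le\frac{3p^2\|G\|}{\widehat M^2},\qquad|\mathcal J(G)|\le\frac{3p^2\|G\|}{M}.\tag{14}$$

**Lemma 3.** *Assume (H1)–(H3). Let $r=r_n\le r_0/2$ be such that $M\ge n^{-1/5}$, and suppose that*

$$\log(H/r)=O_P(n^{-2/5}).\tag{15}$$

*Then*

$$\sup_t|\widetilde\Psi(t)-\Psi(z,t)|=O_P\Big(\mathcal E\Big(\frac{c_0p}{2r}\Big)+\frac{p^C}{M\sqrt n}\Big).\tag{16}$$

*If this bound tends to zero, it also holds for $\widetilde\theta_x-\theta_x$. Both bounds are uniform over the conditional laws of $Y$ with $|\Gamma|\ge\Gamma_0$, with $\mathcal E$ replaced by a common majorant. Condition (15) holds for $H=H_{n,k}$ with $k=\lceil n\phi(r)\rceil$.*

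*Proof.* By (7), $M\le\phi(r)+n^{-2}$. Hence $k\ge n^{4/5}/2$, and Lemma 2 gives the last assertion.

Let $\mathbb P_n$ be the empirical measure. Let $\Delta_n$ be the supremum of $|(\mathbb P_n-\mathbb P)h|$ over the functions $h=\mathbf 1_{\{D\le u\}}$ and $h=\mathbf 1_{\{D\le u\}}\psi(Y,t)$. Each factor ranges over a bounded, pointwise ordered family. The class therefore has polynomial uniform covering numbers, and $\mathbb E\Delta_n\le Cn^{-1/2}$ by [19, Theorem 2.14.1]. Put

$$G_{r,t}=\mathbb P_n\big[e^{-\lambda D}\{\psi(Y,t)-F_{r,t}\}\big].$$

By (8), $\mathbb P_n$ may be replaced here by $\mathbb P_n-\mathbb P$. Use the identity $e^{-\lambda D}=\int_0^\infty\lambda e^{-\lambda u}\mathbf 1_{\{D\le u\}}du$, together with (6) and Lemma 1. This gives, simultaneously for all $t$ and all radii $r\le r_0$,

$$\|G_{r,t}\|+\|r\partial_rG_{r,t}\|\le p^C\Delta_n.\tag{17}$$

The same identity and (7) give

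$$\|\widehat L-L_r\|\le n^{-2}+2p\Delta_n+4p|\log(H/r)|=O_P(pn^{-2/5}).\tag{18}$$

So, with probability tending to one, $\widehat M\ge M/2$ and $H\le2r$.

On this event $F_{H,t}$ is holomorphic near $\mathbb D$. By (1), $\widehat{\mathcal J}(F_{H,t}\widehat L)=\mathcal SF_{H,t}$, wherever the zeros of $\widehat L$ may lie. Therefore

$$\widetilde\Psi(t)=\mathcal SF_{H,t}+\widehat{\mathcal J}\big(\widehat N_t-F_{H,t}\widehat L\big),\qquad\big\|\widehat N_t-F_{H,t}\widehat L-G_{H,t}\big\|\le p^Cn^{-2},\tag{19}$$

where the inequality comes from (7). Lemma 1, (14) and (17) now give (16).

By (H3), $\Psi(z,\cdot)$ changes sign at $\theta_x$, and $|\Psi(z,t)|\ge c\min\{1,|t-\theta_x|\}$. Since $\widetilde\Psi$ is continuous, it has a zero once the left side of (16) is small. All its zeros are then within a constant multiple of that quantity from $\theta_x$. ∎

**Lemma 4.** *If $\log\phi(\epsilon r_n)=o(\log n)$ for every $\epsilon>0$, then $M=n^{-o(1)}$ for $r=r_n$.*

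*Proof.* The function $L_r$ is holomorphic and bounded by $1$ in the unit disc. Put $\Lambda=-\log L_r(0)$. For every $\epsilon>0$ we have $\Lambda\le4p\epsilon^2-\log\phi(\epsilon r)$. Hence $\Lambda=o(p)$.

Fix $\epsilon\in(0,1/4)$. Let $\zeta_1,\dots,\zeta_m$ be the zeros of $L_r$ in $|\zeta|<1-\epsilon/2$, counted with multiplicity, and write

$$L_r(\zeta)=h(\zeta)\prod_{l\le m}\frac{\zeta-\zeta_l}{1-\bar\zeta_l\zeta}.$$

By the maximum principle, $|h|\le1$. Evaluation at $0$ gives $m\le2\Lambda/\epsilon$ and $|h(0)|\ge e^{-\Lambda}$. Harnack's inequality then gives $-\log|h|\le4\Lambda/\epsilon$ on $|\zeta|\le1-\epsilon$.

Consider the radii $j/p$ in $[1-2\epsilon,1-\epsilon]$, and discard those at distance less than $1/(2p)$ from some $|\zeta_l|$. At most $m=o(p)$ are discarded, so at least $\epsilon p/2$ remain. For each $l$, the sum over the remaining radii satisfies

$$\sum_\rho\log\frac2{|\rho-|\zeta_l||}\le2\sum_{j=1}^p\log\frac{4p}j\le5p.$$

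For one of these radii, the sum of the same logarithms over $l$ is therefore at most $10m/\epsilon$. On that circle, the $l$-th factor of the product has modulus at least $|\rho-|\zeta_l||/2$. Thus

$$M\ge(1-2\epsilon)^{2p}\exp(-24\Lambda/\epsilon^2).$$

Let $n\to\infty$ and then $\epsilon\to0$. ∎

### 6.3. Proof of Theorem 1

In case (H6)(b), define $r_n$ by $\phi(r_n^2)=1/\log n$. Then $r_n\to0$, and $\phi(\epsilon r_n)\ge1/\log n$ for large $n$. Lemma 2, applied at the radius $r_n^2$, gives (15). So in both cases of (H6), Lemmas 3 and 4 apply with $r=r_n$.

Write $O_*(a_n)$ for a quantity which is $O_P(a_nn^\epsilon)$ for every $\epsilon>0$. Since $r\to0$, (H4) gives $\mathcal E(c_0p/(2r))=O(n^{-2})$. Hence

$$\sup_t|\widetilde\Psi(t)-\Psi(z,t)|=O_*(n^{-1/2}),\tag{20}$$

which proves (i).

The weights do not depend on the responses, and $\max|w_i|=O_*(1/n)$ by (14). Changing $m_n$ responses thus changes $\widetilde\Psi$ uniformly by $O_*(m_n/n)$. The last paragraph of the proof of Lemma 3 then gives (ii).

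We turn to (iii).

*Linearization.* The map $(m,L)\mapsto m^2/L$, extended by $0$ at the origin, is Lipschitz on the set $0\le m\le|L|$. Indeed, if $|L'|\le|L|$, then

$$|m^2/L-m'^2/L'|\le2|m-m'|+|L-L'|.$$

Apply this in (2), with $m$ the minimum modulus on each circle. When $\widehat M\ge M/2$, we obtain

$$|\widehat{\mathcal J}(G)-\mathcal J(G)|\le Cp^3M^{-3}\|\widehat L-L_r\|\,\|G\|=O_*(n^{-2/5})\|G\|.\tag{21}$$

By (15) and (17), $\sup_t\|G_{H,t}-G_{r,t}\|=O_*(n^{-9/10})$. Hence (19) and (21) give

$$\widetilde\Psi(\theta_x)=\frac1n\sum_{i=1}^n\xi_i+O_*(n^{-9/10}),\qquad\xi_i=\mathcal J\big(e^{-\lambda D_i}\{\psi(Y_i,\theta_x)-F_{r,\theta_x}\}\big).$$

The $\xi_i$ are real, independent and identically distributed. They are centred by (8), and bounded by $n^{o(1)}$ by (14). Let $s_n^2$ be their variance.

*The normal limit.* Put $w(D)=\mathcal J(e^{-\lambda D})$. Then $\mathbb Ew(D)=\mathcal J(L_r)=1$. By (7) and (14), $w(D)$ tends to zero uniformly on $\{Z\notin Q\}$. Conditioning on $X$ and using (H1) and (H5), we find

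$$s_n^2\ge c\,\mathbb E\big[w(D)^2\mathbf 1_Q(Z)\big]\ge c\,\big(\mathbb E[w(D)\mathbf 1_Q(Z)]\big)^2\ge c/2.$$

Lindeberg's condition follows, and $\sqrt n\,\widetilde\Psi(\theta_x)/s_n$ converges in law to $\mathcal N(0,1)$.

By (H3) and (14), $\sup|\widetilde\Psi''|=O_*(1)$. Landau's inequality on $\mathbb R$ states that $\sup|h'|^2\le2\sup|h|\sup|h''|$. With (20), it gives

$$\sup_t|\widetilde\Psi'(t)-\partial_t\Psi(z,t)|=O_*(n^{-1/4}).$$

So $\widetilde\Psi'$ tends to $\Gamma$ in probability, uniformly between $\theta_x$ and $\widetilde\theta_x$. By the mean value theorem, $\sqrt n\,|\Gamma|(\widetilde\theta_x-\theta_x)/s_n$ converges in law to $\mathcal N(0,1)$.

*The variance estimate.* By (17), (19) and the second bound in (14), replacing $\widehat N_t/\widehat L$ by $F_{H,t}$ in $\widehat\xi_i$ costs $O_*(n^{-1/2})$. By (H3) and Lemma 1, $F_{r,t}$ is Lipschitz in $t$ and in $\log r$, with constant $p^C$. Together with (7), (15), (21) and part (i), this gives

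$$\max_i|\widehat\xi_i-\xi_i|=O_*(n^{-2/5}).$$

Chebyshev's inequality gives $n^{-1}\sum\xi_i^2=s_n^2+O_*(n^{-1/2})$. Hence $\widehat\sigma|\Gamma|/s_n\to1$ in probability. Since $s_n\le n^{o(1)}$, part (iii) is proved. ∎

### 6.4. Gaussian curves

**Lemma 5.** *Assume (H7), and put $\omega=p/r$. There is $C_1\ge1$ such that $M\ge\exp(-C_1\omega^{2/(b+1)})$ whenever $1\le\omega^{2/(b+1)}\le p/4$. Moreover, $-\log\phi(r)\asymp r^{-2/(b-1)}$ as $r\to0$.*

*Proof.* For $\operatorname{Re}\lambda\ge0$,

$$\mathbb Ee^{-\lambda D}=\prod_j(1+2\lambda v_j)^{-1/2}\exp\Big(-\frac{\lambda x_j^2}{1+2\lambda v_j}\Big).\tag{22}$$

We have $|1+2\lambda v_j|\ge\max\{1,2|\lambda|v_j\}$. So, by (H7) and summation by parts,

$$-\log|\mathbb Ee^{-\lambda D}|\le\sum_j\Big[\tfrac12\log(1+2|\lambda|v_j)+\frac{x_j^2}{v_j}\min\{1,|\lambda|v_j\}\Big]\le C|\lambda|^{1/b}.$$

Take $\rho=1-j/p$ with $j=\lceil\omega^{2/(b+1)}\rceil\le p/2$. Then $\rho^{2p}\ge e^{-4j}$, and $|\lambda|\le4\omega^2/j$ on this circle. This gives the first assertion.

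The second is classical, and we recall its proof. By (22), $-\log\mathbb Ee^{-uD}\asymp u^{1/b}$ for large real $u$. Also

$$\mathbb Ee^{-uD}-e^{-ur^2}\le\phi(r)\le e^{ur^2}\mathbb Ee^{-uD}.$$

Take for $u$ a large multiple of $r^{-2b/(b-1)}$ on the left, and a small multiple on the right. ∎

The lower bounds rest on functions which the distance almost fails to detect. In the next two lemmas, $X$ is any centred Gaussian element with positive nonincreasing eigenvalues such that $\log(1/v_m)=o(m)$, and $x$ is arbitrary. After our translation, the first relevant score $Z_1$ is normal with some mean $m_0$ and variance $v$. We have $D=Z_1^2+V'$, with $V'$ independent of $Z_1$.

For a large integer $m$, put

$$\tau=1/v_m,\qquad\omega_m=\sqrt{m\tau},\qquad\eta_m^*(y)=\cos(\omega_my)\,e^{-\tau y^2}.$$

**Lemma 6.** *For large $m$ there is a function $\eta_m$ with $\eta_m(0)\ge1/2$ and $|\eta_m^{(j)}|\le(2\omega_m)^j$ for all $j\ge0$, such that*

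$$\mathbb E\big|\mathbb E[\eta(Z_1)\mid D]\big|\le e^{-m/50}\qquad\text{for }\eta=\eta_m\text{ and for }\eta=\eta_m^*.$$

*Proof.* For $\eta^*_m$, the left side is the total variation of the signed measure $\mathbb E[\eta_m^*(Z_1);D\in\cdot\,]$. Its Fourier transform at $s$ is

$$\mathbb E\big[\eta_m^*(Z_1)e^{-isZ_1^2}\big]\ \mathbb Ee^{-isV'},$$

and both factors have modulus at most one. With $u=\tau+1/(2v)+is$,

$$\mathbb Ee^{\pm i\omega_mZ_1-(\tau+is)Z_1^2}=(2vu)^{-1/2}\exp\Big\{\frac{(m_0/v\pm i\omega_m)^2}{4u}-\frac{m_0^2}{2v}\Big\}.$$

For $|s|\le\tau$ we have $\operatorname{Re}(1/u)\ge1/(5\tau)$. Also $\omega_m/|u|\le\sqrt{mv_m}$, which is bounded. So the first factor is at most $Ce^{-m/20}$ in this range.

At least $m-1$ coordinates in $V'$ have variance at least $1/\tau$. By (22), the second factor is at most $(2|s|/\tau)^{-(m-1)/2}$ for $|s|>\tau$.

By Fourier inversion, the signed measure has a density bounded by $C\tau e^{-m/20}$. Its total variation on $(T,\infty)$ is at most $\mathbb ED/T$. Optimizing in $T$, its whole total variation is at most $C\tau^{1/2}e^{-m/40}$.

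Let $N$ be standard normal. Then $\eta_m^*(y)=\mathbb E\cos\{(\omega_m+\sqrt{2\tau}N)y\}$. Define $\eta_m$ by restricting this expectation to the event $|N|\le\sqrt{m/2}$. Its frequencies lie in $[0,2\omega_m]$, and $\sup|\eta_m-\eta_m^*|\le2e^{-m/4}$. Since $\log\tau=o(m)$, all the assertions follow. ∎

For $|\eta|\le1/2$, let $\mathbb P_\eta$ be the model in which $Y$, given $X$, has the density $1+\eta(Z_1)\psi(\cdot,\theta_0)$ with respect to the law $P_0$ of (4). In this model

$$\Psi(y,t)=\Psi_0(t)+\eta(y_1)\Psi_1(t),\tag{23}$$

where $\Psi_0(t)=\int\psi(\cdot,t)\,dP_0$ and $\Psi_1(t)=\int\psi(\cdot,t)\psi(\cdot,\theta_0)\,dP_0$. Note that $|\Psi_1|\le1$ and $\Psi_1(\theta_0)=s_0$.

**Lemma 7.** *Let $\mu$ be a modulus, put $C_0=2ae^{2B+1}$, and let*

$$\delta=\min\{\mu(C_0\omega_m),\ n^{-1/2}e^{m/100}\}.$$

*For large $m$, every distance-based estimator satisfies $\sup_{\mathcal P(\mu)}\mathbb P(|T_n-\theta_x|\ge c\delta)\ge1/11$.*

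*Proof.* We compare the models with $\eta=0$ and $\eta=\delta\eta_m$. The first belongs to $\mathcal P(\mu)$ by (4).

In the second, $\mathcal E(\nu)\le\delta\le\mu(\nu)$ for $\nu\le C_0\omega_m$. For larger $\nu$, put $j=\lfloor\nu\rfloor+1$. Taylor's formula gives

$$\mathcal E(\nu)\le(2a\omega_m)^j/j!\le e^{-2Bj}\le\mu(\nu).$$

As $m\to\infty$ we have $\delta\to0$. So, by (4) and (23), the zero $\theta_x$ exists and $|\Gamma|\ge\Gamma_0$. Thus the second model also belongs to $\mathcal P(\mu)$. In it, $\Psi(z,\theta_0)\ge\delta s_0/2$ and $\Psi(z,\cdot)$ is Lipschitz, so $|\theta_x-\theta_0|\ge2c\delta$.

The likelihood ratio of $(D,Y)$ between the two models is $1+\delta\,\mathbb E[\eta_m(Z_1)\mid D]\,\psi(Y,\theta_0)$. By Lemma 6, the $\chi^2$ divergence is at most $\delta^2e^{-m/50}\le1/n$. The Kullback divergence between the two samples is then at most $1$. Every test between them has an error probability of at least $1/(4e)>1/11$ [18, Theorem 2.2], and the lemma follows. ∎

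**Proof of Theorem 2.** The solution of (5) satisfies $\ell\to\infty$ and $\ell\le\frac12\log n$.

(i) The lower bound on $\mu$ gives $B(\gamma\ell^{(b+1)/2}+1)+\ell\ge\frac12\log n$. Since $b>1$, it follows that

$$\gamma\,\ell^{(b+1)/2}\ge p/(3B)\quad\text{for large }n.\tag{24}$$

Define $\gamma_1$ by $C_1\gamma_1^{2/(b+1)}=1/4$, and put

$$\omega=\gamma_1\ell^{(b+1)/2},\qquad r=p/\omega,\qquad k=\lceil n\phi(r)\rceil.$$

Choose $\gamma=\gamma_-$ so small that $3B\gamma/\gamma_1\le r_0/2$ and $\gamma\le c_0\gamma_1/2$. By (24), $r\le r_0/2$ and $p^C\le e^{\ell/2}$. Lemma 5 gives $M\ge e^{-\ell/4}\ge n^{-1/8}$. So Lemma 3 bounds the error in probability by

$$\mu(\gamma_-\ell^{(b+1)/2})+n^{-1/2}e^\ell=2\varepsilon_n(\gamma_-).$$

(ii) Take $m=\lceil100\ell\rceil$. By (H7), $\omega_m\le C_2\ell^{(b+1)/2}$, where $C_2$ does not depend on $\gamma$. With $\gamma_+=C_0C_2$, the number $\delta$ of Lemma 7 is at least $\varepsilon_n(\gamma_+)$. ∎

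**Proof of Corollary 1.** In the Hölder case, (5) gives $\ell\sim\frac12\log n$. In the Gevrey case it reads

$$\ell+A^{-1}\gamma^{1/\alpha}\ell^{1/\kappa}=\tfrac12\log n+\log A.$$

If $\kappa<1$, then $\ell\asymp(\log n)^\kappa$. If $\kappa=1$, then $\ell/\log n$ has a limit in $(0,1/2)$. If $\kappa>1$, then $\ell\sim\frac12\log n$. Substitution in (5) gives the stated rates.

If $\phi(r)=n^{-\epsilon}$, Lemma 5 gives $p/r\asymp\epsilon^{(b-1)/2}p^{(b+1)/2}$, and hence $M\ge n^{-1/8}$ for small $\epsilon$. By Lemma 3 the error is then $O_P\big(\mu(cp^{(b+1)/2})+n^{-1/4}\big)$. This proves the last assertion. ∎

**Proof of Theorem 3.** (i) Take the model $\mathbb P_\eta$ with $\eta(y)=(1-e^{-y^2})/2$. Here $\theta_x=\theta_0$. The conditional density of $Y$ is at least $1/2$, so the conditional variance of $\psi(Y,\theta_0)$, given $Z$ or given $D$, is at least $s_0/2$. By (23), (H1)–(H5) hold.

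Let $m=100p$, so that $\omega_m^2\asymp(\log n)^{b+1}$. We have

$$1-\eta_m^*(y)\le2\omega_m^2\min\{1,y^2\}\le8\omega_m^2\,\eta(y).$$

By Lemma 6 and Markov's inequality, $\mathbb E[\eta_m^*(Z_1)\mid D]\le1/2$ at all the $n$ observed distances, with probability at least $1-2/n$. On this event,

$$\mathbb E[\psi(Y_i,\theta_0)\mid D_i]\ge\frac{s_0}{16\,\omega_m^2}\quad\text{for all }i.$$

Condition on the distances, and put $\Sigma=\sum w_i\{\psi(Y_i,\theta_0)-\mathbb E[\psi(Y_i,\theta_0)\mid D_i]\}$. The terms are independent and centred. We have $\mathbb E\Sigma^2\ge(s_0/2)\sum w_i^2$, and therefore

$$\mathbb E\Sigma^4\le3(\mathbb E\Sigma^2)^2+16\sum w_i^4\le C(\mathbb E\Sigma^2)^2.$$

The Cauchy–Schwarz and Hölder inequalities give

$$\mathbb P(\Sigma\ge0)\ge\frac{(\mathbb E|\Sigma|)^2}{4\,\mathbb E\Sigma^2}\ge\frac{(\mathbb E\Sigma^2)^2}{4\,\mathbb E\Sigma^4}\ge c.$$

So $\sum w_i\psi(Y_i,\theta_0)\ge c\,\omega_m^{-2}$ with probability bounded away from zero. The function $\sum w_i\psi(Y_i,\cdot)$ has a bounded Lipschitz constant, because the weights are nonnegative and sum to one. All its zeros are then at distance at least $c\,\omega_m^{-2}$ from $\theta_0$.

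(ii) The assumption means that $\liminf_{\nu\to\infty}\nu^{-1}\log(1/\mu(\nu))=0$. Choose $\nu_i\ge C_0i^2$ with $\log(1/\mu(\nu_i))\le\nu_i/i^2$. Put

$$m_i=\Big\lfloor\frac{\nu_i}{C_0i}\Big\rfloor,\qquad v_j=j^{-2}+\sum_{i\ge1}\frac{\mathbf 1_{\{j\le m_i\}}}{i^2m_i}.$$

This sequence is decreasing and summable, so it is the sequence of eigenvalues of a Gaussian element. Also $\log(1/v_m)=o(m)$.

Since $v_{m_i}\ge1/(i^2m_i)$, we have $C_0\omega_{m_i}\le C_0im_i\le\nu_i$. Hence $\mu(C_0\omega_{m_i})\ge e^{-o(m_i)}$. Apply Lemma 7 with $m=m_i$ and $n=n_i=\lfloor e^{m_i/50}\rfloor$. Then $\delta\ge n_i^{-o(1)}$, which proves the claim. ∎
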